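# An exact criterion and a feedback rule for dual convergence of penalty proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multipliers of the inexact penalty proximal point algorithm for convex, possibly nonsmooth, programs that have primal and dual solutions. The multipliers of all asymptotically stationary runs approaching a given solution converge if and only if the $\theta^*$-center of the dual optimal set is stable under proximal perturbations. The center is then their limit. This corrects and extends a theorem of Alvarez, Carrasco and Champion, to which we give a counterexample. For penalties bounded from below, a bounded primal solution set, and bounded nonsummable steps with controlled errors, we show that a feedback rule makes stability unnecessary. The iterates then converge, and the multipliers computed when the penalty parameter is reduced tend to the $\theta^*$-center.

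**Keywords.** Convex programming, prox method, penalty schemes, multiplier selection.

## 1 Introduction

This paper concerns the convex program

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\},$$

where $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ are convex and need not be differentiable. Write $v$ for its value, $S(P)$ for its solution set, $F=(f_1,\dots,f_m)$, and

$$L(x,\mu)=f_0(x)+\langle\mu,F(x)\rangle,\qquad S(D)=\{\mu\ge0\mid \inf_x L(x,\mu)=v\}.$$

Throughout, $S(P)$ and $S(D)$ are nonempty. For $r>0$ the penalized objective is

$$f_r(x)=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),$$

where, for some $\kappa\in[0,+\infty]$,

- $\theta:\,]-\infty,\kappa[\,\to\mathbb R$ is strictly convex and differentiable,
- $\theta'$ maps $]-\infty,\kappa[$ onto $]0,+\infty[$.

The usual choices are the exponential $e^u$, the inverse barrier $-1/u$ and the log-barrier $-\ln(-u)$. Whenever $\kappa=0$ we also assume the *Slater condition*: some $x_0$ satisfies $f_i(x_0)<0$ for $i=1,\dots,m$.

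Given steps $h_k>0$, the inexact penalty proximal point algorithm is

$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f_{r_k}(x^k+e^k).\tag{Penalty-PPA}$$

Its multipliers are

$$\lambda^k_i=\theta'\big(f_i(x^k+e^k)/r_k\big),\qquad i=1,\dots,m.$$

When $S(D)$ has several points, the expected limit of $(\lambda^k)$ is the $\theta^*$-center $\lambda^\theta$, which arises in the study of penalty paths [4, 5]. For linear programs, convergence to $\lambda^\theta$ is proved in [3, 8].

For differentiable convex programs, Alvarez, Carrasco and Champion [1, Theorem 4.1] state that $\lambda^k\to\lambda^\theta$ with almost no restriction on $(r_k)$. They assume primal convergence, bounded $S(D)$ and steps bounded away from zero, and they leave the nonsmooth case open [1, Remark 4.2]. According to its abstract, their journal article [2] also assumes primal convergence and the Slater condition, and derives dual convergence from a further condition on the primal objective values.

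The statement in [1] cannot be kept as it stands: Example 4.2 below refutes it with exact iterations on a quadratic problem in $\mathbb R^2$. We therefore ask for which problems the dual limit is independent of $(r_k)$, and how to choose $(r_k)$ for the remaining ones.

Theorem 4.1 answers the first question by a necessary and sufficient condition on the problem. It requires no differentiability, no lower bound on $h_k$, no bound on $r_k/r_{k-1}$ and, if $\kappa>0$, no boundedness of $S(D)$. For differentiable data under the Slater condition, Theorem 4.4 turns it into an explicit condition on the constraints.

Theorem 5.1 answers the second question when $\theta$ is bounded from below, $S(P)$ is bounded, and the steps are bounded and nonsummable, with controlled errors. It suffices to reduce $r_k$ by a fixed factor whenever $\|g^k\|\le c\,r_k$. Primal convergence is then a conclusion, and the multipliers at the reductions converge to $\lambda^\theta$. For differentiable data and steps bounded away from zero, all the multipliers do.

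Section §2 fixes the framework, and §3 collects the tools from duality. The criterion is stated and proved in §4. Section §5 treats the feedback rule and ends with two examples on its limits.

## 2 Framework for penalty proximal point algorithms

Let $x^\infty\in S(P)$. A *run converging to $x^\infty$* is a sequence generated by (Penalty-PPA) such that

$$x^k\to x^\infty,\qquad g^k,\ \eta^k,\ e^k\to0,\qquad r_k\to0,\qquad \varepsilon_k/r_k\to0.\tag{H}$$

These are hypotheses (H$_0$), (H$_1$), (H$_2$) and (H$_4$) of [1].

We extend $\theta$ to a lower semicontinuous convex function on $\mathbb R$, equal to $+\infty$ beyond $\kappa$, and put $\theta'(\kappa)=+\infty$. If $f_i(x)<r\kappa$ for all $i\ge1$, the chain rule gives

$$\partial f_r(x)=\partial_xL(x,\lambda)=\partial f_0(x)+\sum_{i=1}^m\lambda_i\,\partial f_i(x),\qquad \lambda_i=\theta'(f_i(x)/r).\tag{1}$$

Points of this kind exist under our assumptions. At every other point of the domain of $f_r$, the directional derivative towards such a point is $-\infty$, so $\partial f_r$ is empty.

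**Remark 2.1.** As in [1], to prove dual convergence under (H) it is enough to treat sequences

$$z^k\to x^\infty,\qquad r_k\to0,\qquad g^k\in\partial f_{r_k}(z^k),\qquad g^k\to0.\tag{2}$$

Indeed, the Brøndsted–Rockafellar theorem [6] gives $z^k$ within $\sqrt{\varepsilon_kr_k}=o(r_k)$ of $x^k+e^k$, and an element of $\partial f_{r_k}(z^k)$ within $\sqrt{\varepsilon_k/r_k}$ of the original $g^k$. Since $F$ is locally Lipschitz, $(F(z^k)-F(x^k+e^k))/r_k\to0$. Thus a finite limit of the multipliers at $z^k$ is also the limit of the original multipliers.

## 3 Preliminaries on multipliers

### 3.1 Perturbed and approximate multipliers

For $y\in\mathbb R^d$, let $x(y)$ be the solution of

$$(P^y)\qquad \min\{f_0(x)+\tfrac12\|x-y\|^2\mid F(x)\le0\}.$$

Its set of Lagrange multipliers, which may be empty, is

$$M(y)=\{\mu\ge0\mid \langle\mu,F(x(y))\rangle=0,\ \ y-x(y)\in\partial_xL(x(y),\mu)\}.$$

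For $x^\infty\in S(P)$ we have $x(x^\infty)=x^\infty$ and $M(x^\infty)=S(D)$.

**Lemma 3.1.** *If $\nu\ge0$, $g\in\partial_xL(x,\nu)$ and $\mu\in M(x+g)$, then $\langle\nu-\mu,F(x)\rangle\le0$.*

*Proof.* Put $y=x+g$ and $x'=x(y)$. Then

$$L(x',\nu)\ge L(x,\nu)+\langle y-x,x'-x\rangle,\qquad L(x,\mu)\ge L(x',\mu)+\langle y-x',x-x'\rangle.$$

Also $L(x',\mu)=f_0(x')\ge L(x',\nu)$. Adding these gives $L(x,\mu)-L(x,\nu)\ge\|x-x'\|^2$. □

The next lemma is a nonsmooth form of [1, Lemma 3.1 and Proposition 3.2].

**Lemma 3.2.** *Let $z^k\to x$, $r_k\to0$, $g^k\in\partial f_{r_k}(z^k)$, $g^k\to g$ and $\lambda_i^k=\theta'(f_i(z^k)/r_k)$. Every cluster point of $(\lambda^k)$ in $\mathbb R^m$ belongs to $M(x+g)$. Under the Slater condition, $(\lambda^k)$ is bounded.*

*Proof.* Let $\lambda^k\to\bar\lambda$ along a subsequence. Then $f_i(z^k)/r_k$ is bounded above, so $F(x)\le0$. If $f_i(x)<0$, this quotient tends to $-\infty$, so $\bar\lambda_i=0$. Passing to the limit in the subgradient inequality given by (1), we get $g\in\partial_xL(x,\bar\lambda)$. These are the optimality conditions of $(P^{x+g})$.

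For a Slater point $x_0$, the same inequality shows that $\sum_i\lambda_i^k(f_i(z^k)-f_i(x_0))$ is bounded above. Take any subsequence on which every $\lambda_i^k$ has a limit in $[0,+\infty]$. An infinite limit forces $f_i(x)\ge0>f_i(x_0)$, so the corresponding term tends to $+\infty$. The other terms are bounded, so no limit is infinite. □

### 3.2 The $\theta^*$-center

The conjugate $\theta^*$ is finite and strictly convex on $]0,+\infty[$, where $\theta^{*\prime}=(\theta')^{-1}$. Set

$$I=\{i\mid \mu_i>0\text{ for some }\mu\in S(D)\},\qquad \vartheta(\mu)=\sum_{i\in I}\theta^*(\mu_i).$$

The *$\theta^*$-center* $\lambda^\theta$ is the unique minimizer of $\vartheta$ on $S(D)$. It exists for $\kappa=0$ because $S(D)$ is compact. It exists for $\kappa>0$ because $\theta^*(s)\ge us-\theta(u)$ with $0<u<\kappa$. Since $\theta^{*\prime}(0^+)=-\infty$, we have $\lambda_i^\theta>0$ for all $i\in I$.

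When the $f_i$ are differentiable at $x^\infty$, we write

$$a_i=\nabla f_i(x^\infty),\qquad Aw=(\langle a_i,w\rangle)_{i\in I}.$$

By convexity they are then strictly differentiable there:

$$f_i(x')-f_i(x)=\langle a_i,x'-x\rangle+o(\|x'-x\|)\quad\text{as }x,x'\to x^\infty.\tag{3}$$

The case $b=0$ of the following lemma is contained in [1, §3.3]. Scalar functions act on vectors coordinatewise.

**Lemma 3.3.** *Let the $f_i$ be differentiable at $x^\infty\in S(P)$, and let $b\in\mathbb R^I$. A point $\mu\in S(D)$ minimizes $\vartheta(\mu)-\langle b,\mu_I\rangle$ on $S(D)$ if and only if $\mu_I>0$ and $\theta^{*\prime}(\mu_I)\in b+\operatorname{ran}A$.*

*Proof.* Here $S(D)$ consists of the $\mu\ge0$ that vanish off $I$ and satisfy $A^T\mu_I=-a_0$. A minimizer has $\mu_I>0$ because $\theta^{*\prime}(0^+)=-\infty$. At such a point, optimality means that the gradient lies in $(\ker A^T)^\perp=\operatorname{ran}A$. □

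We next construct one path whose multipliers have the right limit. The proof applies the selection argument of [4, 5] to a penalty that is modified off $I$.

**Lemma 3.4.** *For each $x^\infty\in S(P)$ there are $\hat x(r)$ and $\hat g(r)\in\partial f_r(\hat x(r))$ such that, as $r\to0^+$,*

$$\hat x(r)\to x^\infty,\qquad \hat g(r)\to0,\qquad \theta'(F(\hat x(r))/r)\to\lambda^\theta.$$

*If $\inf\theta=0$, then also $(f_r(\hat x(r))-v)/r\to-\vartheta(\lambda^\theta)$.*

*Proof.* Only small $r$ matter. Let $\theta_i=\theta$ for $i\in I$ and $\theta_i=\exp$ otherwise. Put

$$\varphi_r=f_0+r\sum_i\theta_i(f_i/r),\qquad \Theta(\nu)=\sum_i\theta_i^*(\nu_i).$$

Note that $\Theta=\vartheta$ on $S(D)$. Let $\hat x=\hat x(r)$ minimize $\varphi_r+\frac12\|\cdot-x^\infty\|^2$, and let $\nu_i=\theta_i'(f_i(\hat x)/r)$. As in (1), $x^\infty-\hat x\in\partial_xL(\hat x,\nu)$. Fenchel's equality and inequality give

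$$L(\hat x,\nu)-r\Theta(\nu)=\varphi_r(\hat x)\ge L(\hat x,\lambda^\theta)-r\vartheta(\lambda^\theta)\ge v-r\vartheta(\lambda^\theta).$$

Hence, for all $x$,

$$\begin{aligned}L(x,\nu)+\tfrac12\|x-x^\infty\|^2&\ge\varphi_r(\hat x)+r\Theta(\nu)+\tfrac12\|\hat x-x^\infty\|^2\\&\ge v+r\big(\Theta(\nu)-\vartheta(\lambda^\theta)\big)+\tfrac12\|\hat x-x^\infty\|^2.\end{aligned}\tag{4}$$

Since $L(x^\infty,\nu)\le v$, the choice $x=x^\infty$ yields

$$\Theta(\nu)+\|\hat x-x^\infty\|^2/(2r)\le\vartheta(\lambda^\theta).\tag{5}$$

The vectors $\nu$ stay bounded as $r\to0$. If $\kappa>0$, this follows from (5) and the coercivity of $\Theta$. If $\kappa=0$, use (4) at a Slater point together with $\Theta(\nu)\ge-\sum_i(\nu_i+\theta_i(-1))$. Consequently $\Theta(\nu)$ is bounded, and $\hat x\to x^\infty$ by (5).

Let $\bar\nu$ be a cluster point of $\nu$. By (4), $L(x,\bar\nu)+\frac12\|x-x^\infty\|^2\ge v\ge L(x^\infty,\bar\nu)$ for all $x$. By convexity, $x^\infty$ minimizes $L(\cdot,\bar\nu)$ with value $v$, so $\bar\nu\in S(D)$. Lower semicontinuity and (5) give $\bar\nu=\lambda^\theta$. Thus $\nu\to\lambda^\theta$ and $\Theta(\nu)\to\vartheta(\lambda^\theta)$. Now (4) at $x^\infty$ shows that $(\varphi_r(\hat x)-v)/r\to-\vartheta(\lambda^\theta)$.

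For $j\notin I$ we have $\nu_j\to0$, that is, $f_j(\hat x)/r\to-\infty$. Replacing $\exp$ by $\theta$ therefore changes the multipliers by $o(1)$. It changes the subgradient $x^\infty-\hat x$ by $o(1)$ too, because the $\partial f_j$ are locally bounded. If $\inf\theta=0$, it changes $\varphi_r(\hat x)$ by $o(r)$. □

## 4 Characterization of convergence to the $\theta^*$-center

### 4.1 The main result

We call $\lambda^\theta$ *stable at* $x^\infty\in S(P)$ if

$$\operatorname{dist}(\lambda^\theta,M(y))\to0\quad\text{as }y\to x^\infty.$$

The distance to the empty set is $+\infty$. This property involves neither the iterates nor their parameters.

**Theorem 4.1.** *Let $x^\infty\in S(P)$.*

*(i) If $\lambda^\theta$ is stable at $x^\infty$, then $\lambda^k\to\lambda^\theta$ for every run converging to $x^\infty$.*

*(ii) If it is not, then for every positive sequence $r_k\to0$ and every bounded positive sequence $(h_k)$ there is a run converging to $x^\infty$, with these parameters and with $\varepsilon_k=0$ and $e^k=0$, whose multipliers do not converge.*

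The proof is given in §4.3. Compared with [1, Theorem 4.1], part (i) drops differentiability, the lower bound on $h_k$, the bound on $r_k/r_{k-1}$ and, for $\kappa>0$, the boundedness of $S(D)$. It adds stability, which by (ii) is necessary even for convergence to an unspecified limit, however slowly $r_k$ decreases.

Part (ii) uses the errors $\eta^k$ that (H) permits. The next example shows that exact iterations can also miss $\lambda^\theta$.

**Example 4.2.** For any admissible $\theta$, take

$$f_0(x)=x_1+\tfrac32x_1^2,\qquad f_1(x)=-x_1,\qquad f_2(x)=\tfrac23x_2^2-x_1.$$

The Slater condition holds, $S(P)=\{0\}$ and $S(D)=\{\mu\ge0\mid\mu_1+\mu_2=1\}$. By symmetry, $\lambda^\theta=(\frac12,\frac12)$. With $u_1=\theta^{*\prime}(\frac14)$ and $u_2=\theta^{*\prime}(\frac34)$, put

$$r_k=4^{-k},\qquad x^k=\Big(-4^{-k}u_1,\ 2^{-k}\sqrt{\tfrac32(u_2-u_1)}\Big).$$

Then $F(x^k)/r_k=(u_1,u_2)$, so $\lambda^k=(\frac14,\frac34)$ for every $k$. Moreover,

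$$\nabla f_{r_k}(x^k)=(3x_1^k,\,x_2^k)=x^{k-1}-x^k.$$

This is an exact run with $h_k=1$. It meets every hypothesis of [1, Theorem 4.1], and $\lambda^k\not\to\lambda^\theta$.

The gap in [1] lies in Step 2 of §4.3 there. That step takes limits of vectors in $\operatorname{span}\{\nabla f_i(x^k)\mid i\in I\cup\{0\}\}$ to lie in $\operatorname{span}\{a_i\mid i\in I\}$. In our example the first space is a plane and the second is a line.

### 4.2 The polyhedral and differentiable cases

**Proposition 4.3.** *Let $f_0=q+\pi$, where $q$ is convex and differentiable and $\pi,f_1,\dots,f_m$ are maxima of finitely many affine functions. Then $\lambda^\theta$ is stable at every $x^\infty\in S(P)$.*

*Proof.* As $y\to x^\infty$, we have $x(y)\to x^\infty$ and

$$a:=y-x(y)-\nabla q(x(y))\to a^\infty:=-\nabla q(x^\infty).$$

The point $x(y)$ minimizes $\pi-\langle a,\cdot\rangle$ subject to $F\le0$. The multiplier set of this polyhedral program is $M(y)$, and it is nonempty by linear programming duality.

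Let $\phi$ be the sum of $\pi$ and the indicator of the feasible set. Since $\phi$ is polyhedral, $\partial\phi(x)\subset\partial\phi(x^\infty)$ for $x$ near $x^\infty$. So, for $y$ near $x^\infty$, the point $x^\infty$ solves the same program, and

$$M(y)=N(a):=\Big\{\mu\ge0\ \Big|\ \langle\mu,F(x^\infty)\rangle=0,\ a\in\partial\pi(x^\infty)+\sum_i\mu_i\partial f_i(x^\infty)\Big\}.$$

The graph of $N$ is a convex polyhedron, and $\lambda^\theta\in N(a^\infty)$. Hoffman's bound [11] gives a constant $K$ with $\operatorname{dist}(\lambda^\theta,N(a))\le K\|a-a^\infty\|$ whenever $N(a)\neq\emptyset$. □

In the setting of [1], stability has an explicit form that does not depend on $\theta$.

**Theorem 4.4.** *Let the $f_i$ be differentiable near $x^\infty\in S(P)$, and let the Slater condition hold. Choose $B\subset I$ so that $(a_i)_{i\in B}$ is a basis of $\operatorname{span}\{a_i\mid i\in I\}$. Then $\lambda^\theta$ is stable at $x^\infty$ if and only if, for all $x$ near $x^\infty$,*

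$$F_B(x)=0\ \text{ and }\ f_j(x)<0\text{ for all }j\in\{1,\dots,m\}\setminus I\quad\Longrightarrow\quad F_I(x)=0.\tag{R}$$

**Remark 4.5.** Condition (R) holds if $(\nabla f_i(x))_{i\in I}$ has constant rank near $x^\infty$, because $F_I$ is then locally constant on the manifold $\{F_B=0\}$. In particular it follows from Janin's constant rank condition [12]. It fails in [1, Example 4.3], at the points $(-1,1-t)$ with $t>0$.

*Proof of Theorem 4.4.* Let $J=\{j\ge1\mid j\notin I,\ f_j(x^\infty)=0\}$. There is a vector $\zeta$ with

$$A\zeta=0,\qquad \langle a_j,\zeta\rangle<0\quad(j\in J).$$

Otherwise Motzkin's alternative gives $A^T\beta+\sum_{j\in J}\alpha_ja_j=0$ with $\alpha\ge0$ and $\alpha\ne0$. Adding a small positive multiple of $(\beta,\alpha)$ to $\lambda^\theta$ would give an element of $S(D)$ not supported in $I$.

*Sufficiency.* Assume (R). By Theorem 4.1(ii) and Remark 2.1, it suffices to show that the multipliers of a sequence (2) tend to $\lambda^\theta$. By Lemma 3.2 we may pass to a subsequence on which $\lambda^k\to\bar\lambda\in S(D)$. Then $f_j(z^k)<0$ for $j\notin I$ and large $k$. Put $s_k=r_k+\|F_I(z^k)\|$.

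The map $F_B$ is $C^1$ with surjective derivative at $x^\infty$. Hence $\operatorname{dist}(x,\{F_B=0\})\le K\|F_B(x)\|$ near $x^\infty$, for some $K$. For fixed $N>0$ and large $k$, (3) gives $\|F_B(z^k+Ns_k\zeta)\|\le2s_k$. So there is $y^k$ with

$$F_B(y^k)=0,\qquad \|y^k-z^k-Ns_k\zeta\|\le2Ks_k.$$

For $j\in J$,

$$f_j(y^k)\le s_k\big(N\langle a_j,\zeta\rangle+2K\|a_j\|+o(1)\big),$$

which is eventually negative if $N$ is chosen large. The inactive constraints are negative at $y^k$ by continuity. Thus (R) gives $F_I(y^k)=0$, and $F_I(z^k)=A(z^k-y^k)+o(s_k)$. Along a further subsequence,

$$F_I(z^k)/s_k\to b\in\operatorname{ran}A,\qquad r_k/s_k\to\tau,\qquad \tau+\|b\|=1.$$

Suppose $\tau=0$. Since $F_I(z^k)/r_k$ is bounded above, $b\le0$. Also, $b_i<0$ forces $\bar\lambda_i=0$. Therefore $\langle\bar\lambda_I,b\rangle=0>\langle\lambda_I^\theta,b\rangle$, which contradicts $\bar\lambda_I-\lambda^\theta_I\in\ker A^T$.

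So $\tau>0$. Then $\bar\lambda_I>0$ and $\theta^{*\prime}(\bar\lambda_I)=b/\tau\in\operatorname{ran}A$. Lemma 3.3 gives $\bar\lambda=\lambda^\theta$.

*Necessity.* Let $y^n\to x^\infty$ violate (R), and put $s_n=\|F_I(y^n)\|>0$. We may assume $F_I(y^n)/s_n\to b$. Since $b\ne0$ and $b_B=0$, we have $b\notin\operatorname{ran}A$.

Let $\mu$ minimize $\vartheta(\mu)-\langle b,\mu_I\rangle$ on the compact set $S(D)$. By Lemma 3.3, $\theta^{*\prime}(\mu_I)=b+Aw$ for some $w$, and $\mu\ne\lambda^\theta$. For fixed $N$, the points $z^{n,N}=y^n+s_n(w+N\zeta)$ satisfy, by (3),

$$\lim_n\frac{F_I(z^{n,N})}{s_n}=\theta^{*\prime}(\mu_I),\qquad \limsup_n\frac{f_j(z^{n,N})}{s_n}\le\langle a_j,w+N\zeta\rangle\quad(j\in J).$$

For the inactive constraints the quotient tends to $-\infty$. A diagonal choice with $N\to\infty$ gives $x^k\to x^\infty$ and $r_k\to0$ whose multipliers tend to $\mu$. Then

$$g^k:=\nabla f_{r_k}(x^k)\to\nabla_xL(x^\infty,\mu)=0.$$

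With $h_k=1$ and $\eta^k=x^k-x^{k-1}+g^k$, this is a run converging to $x^\infty$. By Theorem 4.1(i), $\lambda^\theta$ is not stable. □

### 4.3 Proof of Theorem 4.1

Steps 1 and 2 prove (i), and Step 3 proves (ii).

**Step 1.** Consider a sequence (2), and put $u^k=F(z^k)/r_k$ and $\lambda^k=\theta'(u^k)$. Pass to any subsequence on which $\lambda^k\to\bar\lambda\in[0,+\infty]^m$. We must show that $\bar\lambda=\lambda^\theta$.

Let $Z=\{i\mid\bar\lambda_i=0\}$, and obtain $\nu^k$ from $\lambda^k$ by setting the coordinates in $Z$ to zero. By (1) and the local boundedness of subdifferentials, there is $\tilde g^k\in\partial_xL(z^k,\nu^k)$ with $\tilde g^k\to0$. Stability provides, for large $k$, points $\mu^k\in M(z^k+\tilde g^k)$ with $\mu^k\to\lambda^\theta$. Dividing the inequality of Lemma 3.1 by $r_k$, we get

$$\sum_{i\notin Z}(\lambda_i^k-\mu_i^k)\,u_i^k+\sum_{i\in Z}\mu_i^k\,(-u_i^k)\le0.\tag{6}$$

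**Step 2.** There are three kinds of terms in (6).

- If $\bar\lambda_i=0$, then $u_i^k\to-\infty$. The term is eventually nonnegative, and it tends to $+\infty$ if $i\in I$.
- If $0<\bar\lambda_i<+\infty$, the term tends to $(\bar\lambda_i-\lambda_i^\theta)\theta^{*\prime}(\bar\lambda_i)$.
- If $\bar\lambda_i=+\infty$, then $\kappa>0$ by Lemma 3.2. Since $u_i^k\to\kappa$, the term tends to $+\infty$.

All terms are bounded below, so none can tend to $+\infty$. Hence $\bar\lambda$ is finite and $Z\cap I=\emptyset$. By Lemma 3.2, $\bar\lambda\in S(D)$, so $Z$ is exactly the complement of $I$. Convexity and the limit of (6) now give

$$\vartheta(\bar\lambda)-\vartheta(\lambda^\theta)\le\sum_{i\in I}(\bar\lambda_i-\lambda_i^\theta)\,\theta^{*\prime}(\bar\lambda_i)\le0.$$

Therefore $\bar\lambda=\lambda^\theta$.

**Step 3.** Suppose that $y^n\to x^\infty$ and $\operatorname{dist}(\lambda^\theta,M(y^n))>\delta>0$. Let $x(y,r)$ minimize $f_r+\frac12\|\cdot-y\|^2$, and let $\lambda(y,r)$ be its multiplier. The path of Lemma 3.4 satisfies $\hat x(r)=x(\hat x(r)+\hat g(r),r)$. Since proximal maps are nonexpansive,

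$$\|x(y,r)-\hat x(r)\|\le\|y-\hat x(r)-\hat g(r)\|.\tag{7}$$

So $x(y^n,r)$ is bounded as $r\to0$ with $n$ fixed. By Lemma 3.2, every finite cluster point of $\lambda(y^n,r)$ lies in $M(y^n)$. Hence $\|\lambda(y^n,r)-\lambda^\theta\|>\delta$ for all small $r$.

Choose indices with $k_{n+1}\ge k_n+2$ such that this inequality holds at $r=r_{k_n}$. Set

$$(x^k,g^k)=\begin{cases}\big(x(y^n,r_k),\ y^n-x(y^n,r_k)\big)&\text{if }k=k_n,\\ \big(\hat x(r_k),\ \hat g(r_k)\big)&\text{otherwise.}\end{cases}$$

Then $g^k\in\partial f_{r_k}(x^k)$. By (7), $x^k\to x^\infty$ and $g^k\to0$. Since $(h_k)$ is bounded, $\eta^k:=x^k-x^{k-1}+h_kg^k\to0$, so this is a run converging to $x^\infty$. Its multipliers have $\lambda^\theta$ as a cluster point but do not converge to it. □

## 5 Convergence without stability

### 5.1 The algorithm

We now take $e^k=0$ in (Penalty-PPA) and require

$$\varepsilon_k+\|g^k\|\,\|\eta^k\|\le\tfrac12h_k\|g^k\|^2,\qquad \sum_k\|\eta^k\|<+\infty.\tag{8}$$

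Exact proximal steps satisfy (8). Fix any $x^0\in\mathbb R^d$, $r_1>0$, $c>0$ and $\rho\in\,]0,1[$, and use the rule

$$r_{k+1}=\begin{cases}\rho\,r_k&\text{if }\|g^k\|\le c\,r_k,\\ r_k&\text{otherwise.}\end{cases}\tag{9}$$

Tests of this kind are customary in barrier methods [13, Chapter 19]. What we add is that (9) forces both primal convergence and selection of $\lambda^\theta$. For primal convergence under other hypotheses on the data or the parameters, see [7, 8]. Neither (H) nor stability is assumed below.

**Theorem 5.1.** *Let $S(P)$ be bounded and $\theta$ bounded from below. Assume (8), (9), $H:=\sup_kh_k<+\infty$ and $t_k:=h_1+\dots+h_k\to+\infty$.*

*(i) The sequence $(x^k)$ converges to some $x^\infty\in S(P)$, and $r_k=o(1/t_k)$.*

*(ii) The test in (9) is passed infinitely often, and $\lambda^k\to\lambda^\theta$ along the iterations that pass it.*

*(iii) If the $f_i$ are differentiable at $x^\infty$ and $\inf_kh_k>0$, then the whole sequence $(\lambda^k)$ converges to $\lambda^\theta$.*

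On regular problems the same rule converges linearly, even when the multiplier is not unique.

**Proposition 5.2.** *In the setting of Theorem 5.1(iii), let $\eta^k=0$ and let $\theta$ be the exponential or the inverse barrier. Suppose that $f_j(x^\infty)<0$ for every constraint index $j\notin I$. Suppose also that, near $x^\infty$, the $f_i$ have Lipschitz gradients and $L(x,\lambda^\theta)\ge v+\sigma\|x-x^\infty\|^2$ for some $\sigma>0$. Then $r_k\to0$ at a geometric rate, $\|x^k-x^\infty\|=O(r_k)$ and $\|\lambda^k-\lambda^\theta\|=O(\sqrt{r_k})$.*

The problem of Example 4.2 satisfies these hypotheses.

### 5.2 Proofs

**Step 0. A scaled gap.** Adding a constant to $\theta$ changes neither the iterates nor $\lambda^\theta$, so assume $\inf\theta=0$. Then $\theta^*(0)=0$. Define

$$G_r(x):=\frac{f_r(x)-v}{r}+\vartheta(\lambda^\theta)=\frac{L(x,\lambda^\theta)-v}{r}+\sum_{i=1}^m\psi_i\Big(\frac{f_i(x)}r\Big),\tag{10}$$

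where $\psi_i(u)=\theta(u)+\theta^*(\lambda_i^\theta)-\lambda_i^\theta u$. Every term on the right is nonnegative.

For $i\in I$, the strictly convex function $\psi_i$ vanishes at $\theta^{*\prime}(\lambda_i^\theta)$. For $i\notin I$, $\psi_i=\theta$. In both cases $\psi_i(u)\to0$ if and only if $\theta'(u)\to\lambda_i^\theta$. Hence, along any subsequence,

$$G_{r_k}(x^k)\to0\quad\Longrightarrow\quad\lambda^k\to\lambda^\theta.\tag{11}$$

The idea of deducing dual convergence from primal values is that of [2].

Since $\theta\ge0$ and $\theta(u)\ge(\lambda_i^\theta+1)u-\theta^*(\lambda_i^\theta+1)$, there is a constant $K$ such that

$$\max\{f_0(x)-v,\ f_1(x),\dots,f_m(x)\}\le r\,(G_r(x)+K).\tag{12}$$

Finally, let $\bar x\in S(P)$, $\alpha\in\,]0,1]$ and $x'=\bar x+\alpha(x-\bar x)$. Convexity gives $f_0(x')-v\le\alpha(f_0(x)-v)$ and $F(x')\le\alpha F(x)$. Thus

$$G_{\alpha r}\big(\bar x+\alpha(x-\bar x)\big)\le G_r(x).\tag{13}$$

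**Step 1. One iteration.** The $\varepsilon_k$-subgradient inequality and (8) give, for all $z$,

$$f_{r_k}(z)\ge f_{r_k}(x^k)+\langle g^k,z-x^{k-1}\rangle+\tfrac12h_k\|g^k\|^2.$$

Since $x^k-\eta^k=x^{k-1}-h_kg^k$, this has three consequences:

$$f_{r_k}(x^k)+\tfrac12h_k\|g^k\|^2\le f_{r_k}(x^{k-1}),\tag{14}$$

$$f_{r_k}(x^k)\le f_{r_k}(z)+\|z-x^{k-1}\|^2/(2h_k),\tag{15}$$

$$\|x^k-\eta^k-z\|^2+2h_k\big(f_{r_k}(x^k)-f_{r_k}(z)\big)\le\|x^{k-1}-z\|^2.\tag{16}$$

**Step 2. Boundedness.** Fix $\bar x\in S(P)$, and put $z(r)=\bar x+(r/r_1)(x^1-\bar x)$ and $b=G_{r_1}(x^1)$. By (13), $G_r(z(r))\le b$ for $r\le r_1$.

The set $W=\bigcup_{r\le r_1}\{G_r\le b\}$ is bounded. Indeed, it lies in a sublevel set of the convex function on the left of (12), whose zero sublevel set $S(P)$ is nonempty and bounded. If $k\ge2$ and $x^k\notin W$, then (16) gives

$$\|x^k-z(r_k)\|\le\|x^{k-1}-z(r_{k-1})\|+\|z(r_k)-z(r_{k-1})\|+\|\eta^k\|.$$

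The last two terms are summable, because $(r_k)$ is nonincreasing. Summing from the last visit to $W$ shows that $(x^k)$ is bounded. Fix a closed ball $\mathbb B$, of diameter $D$, that contains the iterates, $W$ and $S(P)$.

**Step 3. Length of the phases.** Call *phase $j$* the set of iterations with $r_k=s_j:=\rho^{j-1}r_1$. Suppose it begins at iteration $p+1$. Put $X_{j-1}=x^p$ and $\tau_k=h_{p+1}+\dots+h_k$, and let $E_j$ be the sum of the $\|\eta^k\|$ over the phase.

For $z\in\mathbb B\cap\operatorname{dom}f_{s_j}$, let $\Delta_k=f_{s_j}(x^k)-f_{s_j}(z)$. With $\tau_p=0$ and the convention $\tau_p\Delta_p=0$, (14) and (16) give

$$2\tau_k\Delta_k-2\tau_{k-1}\Delta_{k-1}\le\|x^{k-1}-z\|^2-\|x^k-z\|^2+2D\|\eta^k\|-\tau_{k-1}h_k\|g^k\|^2.$$

Let $l$ belong to the phase. For $p<k<l$ the test fails, so $\|g^k\|>cs_j$. Also,

$$2\sum_{p<k<l}\tau_{k-1}h_k=\tau_{l-1}^2-\sum_{p<k<l}h_k^2\ge(\tau_l-2H)_+^2.$$

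Summing up to $k=l$ therefore yields the following variant of Güler's estimate [10]:

$$2s_j\tau_l\big(G_{s_j}(x^l)-G_{s_j}(z)\big)+\tfrac{c^2}2s_j^2(\tau_l-2H)_+^2+\|x^l-z\|^2\le\|X_{j-1}-z\|^2+2DE_j.\tag{17}$$

If $\eta^k\equiv0$, the restriction $z\in\mathbb B$ is unnecessary.

Take for $z$ a minimizer of $f_{s_j}$, which exists and lies in $W$. Then (17) gives $s_j\tau_l\le Q$, with $Q$ independent of $j$ and $l$. Since $t_k\to\infty$, every phase is finite, so the test is passed infinitely often.

The last iterate of phase $j$ is $X_j$. Let $T_j$ be the sum of the steps in this phase, and put $\gamma_j=G_{s_j}(X_j)\ge0$. At that last iteration, $\|g^k\|\le cs_j$ and $\varepsilon_k\le Hc^2s_j^2/2$. The $\varepsilon_k$-subgradient inequality gives

$$\gamma_j\le G_{s_j}(z)+c\,\|X_j-z\|+\tfrac12Hc^2s_j\qquad\text{for all }z.\tag{18}$$

The choice $z=z(s_j)$ shows that $(\gamma_j)$ is bounded. By (12), every cluster point of $(X_j)$ lies in $S(P)$.

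**Step 4. Primal convergence.** The sequence $(\gamma_j)$ need not be monotone, so we work with its running minimum. Choose a subsequence along which $\gamma_j$ tends to its lower limit and $X_j$ tends to some $x^\infty\in S(P)$. Given $\delta>0$, take $i$ in this subsequence so large that

$$\|X_i-x^\infty\|\le\delta,\qquad Q\Big(\gamma_i-\inf_{j\ge i}\gamma_j\Big)+D\sum_{j>i}E_j\le(1-\rho)\delta^2.$$

Put $\Gamma_j=\min\{\gamma_i,\dots,\gamma_j\}$ and $R_i=\delta$. For $j>i$, put

$$\omega_j=Q(\Gamma_{j-1}-\Gamma_j)+DE_j,\qquad R_j=R_{j-1}+\frac{\omega_j}{(1-\rho)\delta}.$$

Then $\delta\le R_j\le2\delta$. We construct by induction points $y_j\in\mathbb B$, $j\ge i$, such that

$$G_{s_j}(y_j)\le\Gamma_j,\qquad \|X_j-y_j\|+\|y_j-x^\infty\|\le R_j.\tag{19}$$

Start with $y_i=X_i$. Given $y_{j-1}$, let $z=x^\infty+\rho(y_{j-1}-x^\infty)$ and $\beta=\|z-x^\infty\|$. By (13) and (19),

$$G_{s_j}(z)\le\Gamma_{j-1},\qquad \beta\le\rho R_{j-1},$$

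$$\|X_{j-1}-z\|\le\|X_{j-1}-y_{j-1}\|+(1-\rho)\|y_{j-1}-x^\infty\|\le R_{j-1}-\beta.$$

For $l$ in phase $j$, (14) gives $G_{s_j}(x^l)\ge\gamma_j\ge\Gamma_j$. Hence (17) implies

$$\|x^l-z\|^2\le(R_{j-1}-\beta)^2+2\omega_j.$$

We have $R_{j-1}-\beta\ge(1-\rho)\delta$, and $\sqrt{a^2+2\omega}\le a+\omega/a$ for $a>0$. Therefore

$$\|x^l-x^\infty\|\le\|x^l-z\|+\beta\le R_j.\tag{20}$$

If $\Gamma_j=\Gamma_{j-1}$, take $y_j=z$. Otherwise $\Gamma_j=\gamma_j$, and we take $y_j=X_j$. In both cases (19) holds, by (20) at the end of the phase.

Thus every iterate after phase $i$ lies within $2\delta$ of $x^\infty$. Since $\delta$ is arbitrary, $x^k\to x^\infty$.

**Step 5. End of the proof of (i) and (ii).** Use (18) with $z=\hat x(s_j)$ from Lemma 3.4. Since $G_{s_j}(\hat x(s_j))\to0$ and $X_j-\hat x(s_j)\to0$, we get $\gamma_j\to0$. By (11), this proves (ii).

Next use (17) at the end of phase $j$, with $z=x^\infty+\rho(X_{j-1}-x^\infty)$. By (13),

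$$\tfrac{c^2}2s_j^2(T_j-2H)_+^2\le\|X_{j-1}-x^\infty\|^2+2Q\gamma_{j-1}+2DE_j\to0.$$

So $s_jT_j\to0$. For $k$ in phase $j$, it follows that $r_kt_k\le\sum_{n\le j}\rho^{j-n}s_nT_n\to0$. This completes (i).

**Step 6. Proof of (iii).** By Lemma 3.3, $\theta^{*\prime}(\lambda_I^\theta)=Aw$ for some $w$. Since $\gamma_j\to0$, (10) gives

$$\frac{L(X_j,\lambda^\theta)-v}{s_j}\to0,\qquad \frac{F_I(X_j)}{s_j}\to Aw,\qquad \frac{f_i(X_j)}{s_j}\to-\infty\quad(i\ge1,\ i\notin I).$$

Put $z_j=X_{j-1}-(s_{j-1}-s_j)w$. By (3) and $\nabla_xL(x^\infty,\lambda^\theta)=0$, the same three limits hold with $z_j$ in place of $X_j$. Hence $G_{s_j}(z_j)\to0$.

Let $h=\inf_kh_k$. Apply (15) at the first iteration of phase $j$ and (14) afterwards. For every $l$ in the phase,

$$G_{s_j}(x^l)\le G_{s_j}(z)+\frac{\|z-X_{j-1}\|^2}{2hs_j}\qquad\text{for all }z.\tag{21}$$

With $z=z_j$, the right side tends to zero. Now (11) proves (iii). □

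*Proof of Proposition 5.2.* Keep $w$ from Step 6, and now let $z_j=x^\infty+s_jw$. The gradients are Lipschitz and $\theta(u)=O(1/|u|)$ as $u\to-\infty$, so (10) gives $G_{s_j}(z_j)=O(s_j)$. By (10) and (18),

$$\sigma\|X_j-x^\infty\|^2\le s_j\gamma_j\le cs_j\|X_j-x^\infty\|+O(s_j^2).$$

Hence $\|X_j-x^\infty\|=O(s_j)$. Dividing (17), with $z=z_j$, by $s_j^2$, we obtain

$$\tfrac{c^2}2(\tau_l-2H)_+^2+\|x^l-z_j\|^2/s_j^2\le C(1+\tau_l)$$

for a constant $C$ and all large $j$. So $(T_j)$ is bounded and $\|x^k-x^\infty\|=O(r_k)$. The number of iterations per phase is then bounded, and $r_k$ decreases geometrically.

Finally, (21) gives $G_{r_k}(x^k)=O(r_k)$, so each term $\psi_i$ in (10) is $O(r_k)$. For $i\in I$, the fact that $\theta''>0$ yields $|\lambda_i^k-\lambda_i^\theta|=O(\sqrt{r_k})$. For $i\notin I$, we use $\theta'=\theta$ for the exponential and $\theta'=\theta^2$ for the inverse barrier to get $\lambda_i^k=O(r_k)$. □

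### 5.3 Examples

The first example shows that Theorem 5.1(iii) fails if the threshold $c\,r_k$ is relaxed to $c\,r_k^\alpha$ with $0<\alpha<1$.

**Example 5.3.** Choose an even integer $p\ge4$ with $\alpha\le1-1/p$, and take

$$f_0=x_1,\qquad f_1=-x_1,\qquad f_2=x_2^p-x_1.$$

Here $\lambda^\theta=(\frac12,\frac12)$. Use exact steps with $h_k=1$ and $x_2^0>0$. Allow any rule such that $\rho r_k\le r_{k+1}\le r_k$, with $r_{k+1}=\rho r_k$ whenever $\|g^k\|\le c\,r_k^\alpha$. We have

$$g^k=x^{k-1}-x^k=\big(1-\lambda_1^k-\lambda_2^k,\ \ p\lambda_2^k(x_2^k)^{p-1}\big).$$

Suppose that $\lambda^k\to\lambda^\theta$. Then $x_2^k$ decreases to $0$, $x_2^k/x_2^{k-1}\to1$ and $g^k\to0$. The rule then forces $r_k\to0$. Both $f_1(x^k)/r_k$ and $f_2(x^k)/r_k$ tend to $\theta^{*\prime}(\frac12)$, so $x_1^k=O(r_k)$ and $(x_2^k)^p=o(r_k)$. It follows that

$$\|g^k\|\le|x_1^{k-1}|+|x_1^k|+O\big((x_2^k)^{p-1}\big)=o(r_k^\alpha).$$

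Hence $r_{k+1}=\rho r_k$ for all large $k$. Since $x_2^k/x_2^{k-1}\to1$, this gives $(x_2^k)^p/r_k\to\infty$, a contradiction.

With $\alpha=4/5$ and $p=6$, the argument covers the rule $r_{k+1}=\max\{r_k/4,\min\{\|g^k\|^{1.25},r_k\}\}$ used in [1, §5].

The second example shows that the lower bound on $\theta$ cannot simply be removed from Theorem 5.1. For the behaviour of the log-barrier on degenerate problems, see [9, 14].

**Example 5.4.** Take $\theta(u)=-\ln(-u)$ and

$$f_0=x_1,\qquad f_1=-x_1,\qquad f_2=x_2^2-x_1,\qquad f_3=-x_2.$$

Then $S(P)=\{0\}$ and $\lambda^\theta=(\frac12,\frac12,0)$. The multipliers at a point $x$ satisfy $1/\lambda_1-1/\lambda_2=x_2^2/r$, and

$$\nabla f_r(x)=(1-\lambda_1-\lambda_2,\ \ 2\lambda_2x_2-r/x_2).$$

Suppose that $x\to0$, $r\to0$ and $\|\nabla f_r(x)\|\le cr$. The first coordinate gives $\lambda_1+\lambda_2\to1$. Multiplying the second by $x_2/r$ gives $2(\lambda_2/\lambda_1-1)\to1$. Thus $(\lambda_1,\lambda_2)\to(\frac25,\frac35)$. So, for exact steps with this penalty, conclusions (i) and (ii) of Theorem 5.1 cannot both hold.
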